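# THE COMPLEXITY OF NONLINEAR COMPLEMENTARITY PROBLEMS WITH UNIFORM P-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Uniform P-functions are the standard nonmonotone class on which semismooth Newton, smoothing and Jacobian smoothing methods converge globally. We show that no method is polynomial on this class. Consider smooth problems in $n\ge2$ variables with condition number at most $\kappa$ and a solution in the unit cube. For fixed $n$, large $\kappa$ and $1/\kappa\le\epsilon\le1/100$, the number of function and Jacobian evaluations needed to locate the solution within $\epsilon$ is $\Theta(\log^{n-1}\kappa\,\log(1/\epsilon))$, even for randomized methods. Thus nested bisection is optimal. For growing $n$, constant accuracy requires $2^{n-3}$ evaluations when $\log\kappa$ is of order $n^4$. For smooth functions given by polynomial-time programs, the problem is equivalent to Sink-of-Verifiable-Line under randomized polynomial reductions. The main tool is a Vandermonde transformation that turns a map with bounded Jacobian and uniformly positive *leading* principal minors into a uniform P-function. The hard problems are nonlinear; nothing is claimed about linear complementarity problems.

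**Key Words:** Nonlinear complementarity problem, uniform P-function, smoothing method, oracle complexity, lower bound, nested bisection.

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP($F$) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$
Throughout, $\|\cdot\|$ is the maximum norm. We study Lipschitz continuous *uniform P-functions*, normalized by
$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\|x-y\|^2, \tag{1}$$
$$\|F(x)-F(y)\|\le\kappa\|x-y\| \tag{2}$$
for all $x,y\in\mathbb R^n$. Such a problem has exactly one solution $x^*$, see Moré [20].

Let $\mathcal P(n,\kappa)$ be the set of functions that satisfy (1), (2) and $x^*\in[0,1]^n$. Every Lipschitz uniform P-function takes this form after scaling $x$ and $F$, and $\kappa$ then bounds the ratio of its Lipschitz constant to its modulus. Let $\mathcal P^s(n,\kappa)$ be the subset of $C^2$ functions with $\|F'(x)-F'(y)\|\le\kappa\|x-y\|$.

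Our starting point is the paper by Kanzow and Pieper [16]. They observe that smoothing methods, including that of Chen, Qi and Sun [6], rely on a $P_0$-property, and they construct a Jacobian smoothing method that is defined for general problems. In general it reaches only stationary points of a merit function. On $\mathcal P^s(n,\kappa)$, however, all the hypotheses of their theory hold: level sets are bounded and stationary points are solutions [10], and the solution is R-regular. Their method therefore converges from every starting point, with a quadratic rate.

Qualitatively, then, this class behaves like that of strongly monotone problems. We ask whether it can also be solved as efficiently, by this method or by any other. The following is known.

**Monotone Problems:** Cutting plane methods solve strongly monotone Lipschitz problems with a number of evaluations polynomial in $n$ and $\log(\kappa/\epsilon)$, see [17, 22]. A smoothing Newton method with polynomial complexity for symmetric cone programs was recently given in [7].

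**Linear Problems with P-Matrices:** The bounds for smoothing methods [4] and interior-point methods [8, 18] depend on a condition measure of the matrix. Whether the problem is polynomially solvable is an old question [19]. For its combinatorial abstraction, unique sink orientations, Schurr and Szabó [24] prove an almost quadratic lower bound for deterministic algorithms.

**Fixed Point Problems:** General Lipschitz maps require exponentially many evaluations [15], but those instances are not P-functions. Contractions in the maximum norm give a subclass of uniform P-functions. They can be solved by nested bisection [25], and in fact with polynomially many evaluations [5]. For order-preserving maps, nested bisection is optimal in dimension two [9] but not in dimension three [12].

We are not aware of an earlier superpolynomial lower bound for P-functions. To state ours, let an *evaluation* at $x$ return $F(x)$ and $F'(x)$. Let $Q(n,\kappa,\epsilon)$ be the least $T$ for which some randomized algorithm, using at most $T$ evaluations, finds a point within distance $\epsilon$ of $x^*$ with probability at least $1/2$ for every $F\in\mathcal P^s(n,\kappa)$. All other computation is free, and all decision rules are assumed measurable.

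**Theorem 1.1.** *Let $n\ge2$.*

*(a) If $\log\kappa\ge(11n)^4$ and $1/\kappa\le\epsilon\le1/100$, then*
$$(11n)^{-4n}\;\le\;\frac{Q(n,\kappa,\epsilon)}{\log^{n-1}\kappa\,\log(1/\epsilon)}\;\le\;(8n)^n .$$

*(b) If $\log\kappa\ge6720\,n^4$, then $Q(n,\kappa,1/100)\ge2^{n-3}$.*

*The lower bounds hold even if all minors of $F'(x)$ are positive for all $x$. The upper bound is attained deterministically, with function values only, on all of $\mathcal P(n,\kappa)$.*

In particular, no method needs only polynomially many evaluations in $n$ and $\log(\kappa/\epsilon)$. The hard problems have exponentially large $\kappa$. This is unavoidable, since a number of evaluations polynomial in $\kappa/\epsilon$ suffices on $\mathcal P^s(n,\kappa)$, see Remark 6.2.

The difficulty remains when $F$ is given by a program. Theorem 6.1 shows that smooth problems with polynomial-time computable $F$ and $F'$ are equivalent, under randomized polynomial reductions, to the problem Sink-of-Verifiable-Line [1, 3]. That problem is hard under cryptographic assumptions [3].

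The proofs separate the hardness from the P-property. It is comparatively easy to build hard systems that are well behaved for *one* ordering of the variables. A discrete problem of this kind is the one-permutation discrete contraction of Fearnley, Gordon, Mehta and Savani [11]. A P-function must be well behaved for *all* orderings, and we show that a linear transformation closes this gap. The condition on leading principal minors goes back to Samuelson [23], and the use of graded scalings to make these minors dominant goes back to Fisher and Fuller [13].

Section 2 collects preliminary results, and Section 3 introduces the transformation. The algorithm and the lower bound are given in Sections 4 and 5. Section 6 treats explicitly given functions, and Section 7 contains final remarks.

Logarithms are to base 2, and matrices carry the norm induced by $\|\cdot\|$. We write $\mathbf 1=(1,\dots,1)^T$, $[k]=\{1,\dots,k\}$ and $z_{>j}=(z_{j+1},\dots,z_n)$. The minor of a matrix $A$ with row set $I$ and column set $R$ is denoted by $A[I,R]$. A P-matrix is a square matrix whose principal minors are all positive. We assume $n\ge2$.

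## 2 Preliminaries

We begin with a classical result of Gale and Nikaidô [14], in the form given by Moré and Rheinboldt [21, Theorem 5.2].

**Proposition 2.1.** *Let $H:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let $H'(x)$ be a P-matrix for every $x$. Then for all $x\ne y$ there is an index $i$ with $(x_i-y_i)(H_i(x)-H_i(y))>0$.*

We need a quantitative version.

**Lemma 2.2.** *Let $H$ be continuously differentiable with $\|H'(x)\|\le K$ for all $x$, and let $0<\gamma\le K$. Suppose that $H'(x)+E$ is a P-matrix for every $x$ and every matrix $E$ with entries in $[-\gamma,\gamma]$. Then*
$$\max_i\,(x_i-y_i)(H_i(x)-H_i(y))\ge\frac{\gamma^2}{4K}\|x-y\|^2\qquad\text{for all }x,y.$$

**Proof.** Let $u=x-y\ne0$ and $\eta=\gamma/(2K)$. Obtain $\tilde u$ from $u$ by setting to zero all components of modulus less than $\eta\|u\|$. Then $\|\tilde u\|=\|u\|$. Hence there is a matrix $E$ with one nonzero column and entries in $[-\gamma,\gamma]$ such that $(E\tilde u)_i=-\gamma\|u\|\operatorname{sign}\tilde u_i$ for all $i$.

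Apply Proposition 2.1 to $H+E$ and the points $y+\tilde u$ and $y$. We obtain an index $i$ with $\tilde u_i=u_i\neq0$ and
$$\operatorname{sign}(u_i)\,(H_i(y+\tilde u)-H_i(y))>\gamma\|u\| .$$
Replacing $y+\tilde u$ by $x$ changes the left-hand side by at most $K\eta\|u\|=\gamma\|u\|/2$. Since $|u_i|\ge\eta\|u\|$, the claim follows. □

For $F\in\mathcal P(n,\kappa)$, let $r_i(x)$ be the median of $x_i-1$, $F_i(x)$ and $x_i$. Since $\kappa\ge1$, each $r_i$ is $\kappa$-Lipschitz. Moreover, $r(x^*)=0$.

**Lemma 2.3.** *Let $x,y\in[0,1]^n$ and $\|x-y\|>4\kappa\eta$, where $\eta>0$. If $i$ attains the maximum in (1), then $|x_i-y_i|>\eta$ and $\max\{|r_i(x)|,|r_i(y)|\}>\eta$.*

**Proof.** Put $u=x-y$ and $w=F(x)-F(y)$. If $|u_i|\le\eta$, then $\|u\|^2\le u_iw_i\le\kappa\eta\|u\|$, a contradiction.

Now put $d=r_i(x)-r_i(y)$. The number $x_i-r_i(x)$ is the projection of $x_i-F_i(x)$ onto $[0,1]$. Hence $r_i(x)-F_i(x)$ is normal to $[0,1]$ at this point, and likewise for $y$. Monotonicity of the normal cone gives $(u_i-d)(d-w_i)\ge0$. Therefore
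$$\|u\|^2\le u_iw_i\le d(u_i+w_i)\le2\kappa|d|\,\|u\|,$$
so $|d|>2\eta$. □

Both of our constructions use the following cutoff functions. Let $\chi(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Then $\chi$ is $C^2$, with $0\le\chi'\le2$ and $|\chi''|\le6$. Put
$$t_j=\frac{n+1-j}{8n},\qquad\theta_j(t)=\chi(n+2-j-8n|t|).$$
Then $1/4\ge t_0>t_1>\dots>t_n>0$. The functions $\theta_1,\dots,\theta_n$ are $C^2$ with values in $[0,1]$, and
$$\theta_j(t)=1\ \text{ if }|t|\le t_j,\qquad\theta_j(t)=0\ \text{ if }|t|\ge t_{j-1}. \tag{3}$$

## 3 The Vandermonde Transformation

Let $A$ be the $n\times n$ matrix with entries $A_{ji}=i^{\,j-1}$, and put $\alpha=n^{n^2}$. All minors of $A$ have modulus at most $\alpha$. Each minor $A[[k],R]$ is a Vandermonde determinant, hence a positive integer. For $\tau>0$, let
$$V=\operatorname{diag}(1,\tau,\dots,\tau^{n-1})\,A .$$

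**Theorem 3.1.** *Let $G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. Suppose that, for all $z$, the leading principal minors of $G'(z)$ are at least $1$ and all minors of $G'(z)$ have modulus at most $M$. Let $0<\tau\le(8\cdot4^n\alpha^2M)^{-1}$ and*
$$H(x)=V^TG(Vx).$$
*Then all minors of $H'(x)$ are positive, $\|H'(x)\|\le1/\tau$, and*
$$\max_i\,(x_i-y_i)(H_i(x)-H_i(y))\ge\tau^{4n+4}\|x-y\|^2\qquad\text{for all }x,y.$$

**Proof.** The entries of $V$ lie in $[0,1]$, so $\|H'(x)\|\le n^3M\le1/\tau$. By Cramer's rule, the entries of $A^{-1}$ have modulus at most $\alpha$. Hence the absolute column sums of $V^{-1}$ are at most $n\alpha\tau^{1-n}\le\tau^{-n}$.

Let $E$ have entries of modulus at most $\gamma=\tau^{2n+1}$. Then
$$H'(x)+E=V^TJV,\qquad J=G'(Vx)+\Delta,\qquad\Delta=V^{-T}EV^{-1},$$
and the entries of $\Delta$ have modulus at most $\tau$.

A minor of $J$ differs from the corresponding minor of $G'(Vx)$ by at most $4^n$ terms. Each term is, up to sign, a nonempty minor of $\Delta$ times a possibly empty minor of $G'(Vx)$. The difference is therefore at most $4^n\cdot n\tau\cdot M\le1/2$. Thus the leading principal minors of $J$ are at least $1/2$, and all minors of $J$ have modulus at most $2M$.

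Let $R,R'$ be index sets of size $k$, and put $\nu(I)=\sum_{j\in I}(j-1)$. The Cauchy–Binet formula gives
$$(V^TJV)[R,R']=\sum_{|I|=|I'|=k}\tau^{\nu(I)+\nu(I')}A[I,R]\;J[I,I']\;A[I',R'] .$$
The exponent takes its least value $k(k-1)$ only for $I=I'=[k]$, and the coefficient of this term is at least $1/2$. Consequently
$$(V^TJV)[R,R']\ge\tau^{k(k-1)}\Bigl(\tfrac12-2\cdot4^n\alpha^2M\tau\Bigr)>0 .$$
So all minors of $H'(x)+E$ are positive. Lemma 2.2 with $K=1/\tau$ yields the modulus $\tau^{4n+3}/4\ge\tau^{4n+4}$. □

We apply this result to the following kind of maps.

**Definition 3.2.** *A map $G:\mathbb R^n\to\mathbb R^n$ is a recursive system of size $\Lambda$ if*
$$G_j(z)=g_j\bigl(G_1(z),\dots,G_{j-1}(z),z_j,\dots,z_n\bigr),\qquad j=1,\dots,n,$$
*where each $g_j$ is $C^2$, its first and second partial derivatives have modulus at most $\Lambda$, and $\partial_jg_j\ge1$.*

The dependence of $g_j$ on the earlier *residuals* is arbitrary. This will let us conceal the $j$th equation until the preceding equations have nearly been solved.

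**Proposition 3.3.** *Let $\Lambda\ge n^n$ be an integer. There are a nonsingular matrix $B$, a number $\lambda>0$ and a $4$-Lipschitz affine function $\pi:\mathbb R^n\to\mathbb R$ with the following property. If $G$ is a recursive system of size $\Lambda$ with a zero $z^*$, $\|z^*\|\le3/2$, then*
$$F(x)=\lambda B^TG\bigl(B(x-\tfrac12\mathbf 1)\bigr) \tag{4}$$
*belongs to $\mathcal P^s(n,\Lambda^{105n^2})$, all minors of its Jacobian are positive, and $|\pi(x^*)-z_n^*|\le1/\Lambda$. The data $B,\lambda,\pi$ are rational, depend only on $n$ and $\Lambda$, and are computable in time polynomial in $n$ and $\log\Lambda$.*

**Proof.** The proof has three parts.

(a) We first check the hypotheses of Theorem 3.1. Differentiation gives $LG'=U$. Here $L$ is unit lower triangular, $U$ is upper triangular with $U_{jj}\ge1$, and all entries of $L$ and $U$ have modulus at most $\Lambda$. The leading principal minors of $G'$ are the products $U_{11}\cdots U_{kk}$, so they are at least $1$.

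Every minor of $G'$ is, up to sign, a maximal minor of $(I,G')=L^{-1}(L,U)$. Its modulus is therefore at most $n!\,\Lambda^n\le\Lambda^{2n}$. The same bound holds for the entries of $L^{-1}$.

A second differentiation shows that the entries of $L\,\partial_p\partial_qG$ have modulus at most $n^2\Lambda\cdot\Lambda^{4n}$. Hence $M=\Lambda^{10n}$ bounds both the minors of $G'$ and the second partial derivatives of $G$. Since $\alpha\le\Lambda^n$, Theorem 3.1 applies with $\tau=\Lambda^{-14n}$.

(b) Let $a$ be the last column of $A^{-1}$, so that $1/\alpha\le1/\|A\|\le\|a\|\le\alpha$. Put
$$\rho=4\tau^{1-n}\|a\|\le\tau^{-n},\qquad B=\rho V,\qquad\lambda=\rho^{-2}\tau^{-4n-4}.$$
Then $F(x)=\lambda\rho H(\rho(x-\frac12\mathbf 1))$. By Theorem 3.1, $F$ satisfies (1), has Lipschitz constant at most $\tau^{-4n-5}$, and has a Jacobian with positive minors. Since $H'$ has Lipschitz constant at most $n^5M\le1/\tau$, that of $F'$ is at most $\tau^{-5n-5}\le\Lambda^{105n^2}$.

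(c) The function $F$ vanishes at
$$\tfrac12\mathbf 1+B^{-1}z^*=\tfrac12\mathbf 1+\frac{z_n^*}{4}\,\frac{a}{\|a\|}+d,\qquad\|d\|\le\frac{3n\alpha\tau}{8\|a\|}\le\frac1{4\Lambda}.$$
This point lies in $(0,1)^n$, so it equals $x^*$. Choose $i$ with $|a_i|=\|a\|$ and put $\pi(x)=4\operatorname{sign}(a_i)(x_i-\frac12)$. □

## 4 Algorithm

This section proves the upper bound. The method is the familiar nested bisection, compare [25, 11]. Let $F\in\mathcal P(n,\kappa)$ and $1/\kappa\le\epsilon\le1/2$, and put
$$\eta_j=\frac{\epsilon}{8\kappa}(4\kappa^2)^{j-n+1},\qquad j=0,\dots,n-1.$$
The procedure $\mathcal B_j$ receives the components $x_{>j}$. It returns a point $x\in[0,1]^n$ with these components, together with $F(x)$. The procedure $\mathcal B_0$ only evaluates $F$.

**Algorithm 4.1.** *(Nested Bisection)*

*For $1\le j\le n-1$, the procedure $\mathcal B_j(x_{>j})$ is:*

*(S.1) Set $x^-:=\mathcal B_{j-1}(0,x_{>j})$ and $x^+:=\mathcal B_{j-1}(1,x_{>j})$.*

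*(S.2) If $x_j^+-x_j^-\le\eta_{j-1}$, return $x^-$.*

*(S.3) Set $y:=\mathcal B_{j-1}(\frac12(x_j^-+x_j^+),x_{>j})$. If $r_j(y)\le0$, set $x^-:=y$; otherwise set $x^+:=y$. Go to (S.2).*

*The main program is:*

*(M.1) Set $[a,b]:=[0,1]$. Repeat the following $\lceil\log(1/\epsilon)\rceil$ times. Compute $x:=\mathcal B_{n-1}(\frac12(a+b))$. If $F_n(x)\le0$, set $a:=x_n$; otherwise set $b:=x_n$.*

*(M.2) Output $\frac12(a+b)$ as the estimate of $x_n^*$. Estimate each other component in the same way, after moving it to the last position.*

**Theorem 4.2.** *Algorithm 4.1 finds a point within distance $\epsilon$ of $x^*$, using at most $(8n)^n\log^{n-1}\kappa\,\log(1/\epsilon)$ function values.*

**Proof.** We show by induction that the output of $\mathcal B_j$ satisfies $|r_i|\le\eta_j$ for all $i\le j$. This is empty for $j=0$.

In $\mathcal B_j$ we always have $r_j(x^-)\le0\le r_j(x^+)$. At termination, every index $i$ satisfies either $|x_i^+-x_i^-|\le\eta_{j-1}$ or $|r_i(x^\pm)|\le\eta_{j-1}$. Lemma 2.3 gives $\|x^+-x^-\|\le4\kappa\eta_{j-1}$. Hence $|r_j(x^-)|\le4\kappa^2\eta_{j-1}=\eta_j$, which completes the induction.

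Now let $x$ be computed in (M.1), and suppose that $|x_n-x_n^*|>\epsilon/2=4\kappa\eta_{n-1}$. By Lemma 2.3, the maximum in (1) for the pair $x,x^*$ is attained at $i=n$. Thus
$$(x_n-x_n^*)F_n(x)>(x_n-x_n^*)F_n(x^*)=x_nF_n(x^*)\ge0 .$$
It follows that (M.1) preserves the inclusion $x_n^*\in[a-\epsilon/2,\,b+\epsilon/2]$. At the end $b-a\le\epsilon$, so the output is correct.

Finally, $1/\eta_0\le(8\kappa^2)^n$ and $\kappa\ge2$. Each procedure therefore calls the next lower one at most $3+n\log(8\kappa^2)\le8n\log\kappa$ times. The main program makes at most $2n\log(1/\epsilon)$ calls. □

## 5 Lower Bound

We construct a random recursive system in which each bisection step on level $j$ requires the solution of a new problem on level $j-1$. Fix an integer $m\ge1$, and put
$$N=2^{8nm},\qquad h_j=N^{-2(n-j)}\quad(j=0,\dots,n),\qquad p=\frac{6n\,2^n}{N}.$$
Taking logarithms, one checks that
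$$2^{2m}p\le\frac1{2m},\qquad\frac2N\le p\le\frac{2^{-m}}{48},\qquad\frac{2n^2m^n}{N}\le\frac18 . \tag{5}$$

Let $\omega(t)=\chi(t+1)-\chi(t)$. This function is nonnegative and vanishes outside $(-1,1)$, and its integer translates sum to $1$. Take independent random variables $\xi_{j,k}$, uniform on $[-1,1]$, for $1\le j\le n$ and $k=(k_{j+1},\dots,k_n)\in\mathbb Z^{n-j}$. Define
$$c_j(z_{>j})=\sum_k\xi_{j,k}\prod_{i>j}\omega(z_i/h_j-k_i).$$
We say that $\xi_{j,k}$ is *located* at $h_jk$. Note that $c_n$ is a single uniform random variable.

We have $|c_j|\le1$. The first and second partial derivatives of $c_j$ are bounded by $4/h_j$ and $16/h_j^2$, respectively. At any point at most $2^n$ weights are nonzero, so one of them is at least $2^{-n}$. Hence every value $c_j(z_{>j})$ has a probability density bounded by $2^{n-1}$.

Let $\sigma(t)=2\chi((t+1)/2)-1$. This function is nondecreasing and equals $\operatorname{sign}t$ for $|t|\ge1$. Define
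$$G_j(z)=z_j+2\,w_j(z)\,\sigma\bigl(N(z_j-c_j(z_{>j}))\bigr),\qquad w_j(z)=\prod_{i<j}\theta_j(G_i(z)). \tag{6}$$
The corresponding functions $g_j$ satisfy $\partial_jg_j\ge1$, and their first and second partial derivatives are bounded by $1000(N/h_1)^2\le N^{4n}$. So $G$ is a recursive system of size $\Lambda=N^{4n}$.

A zero $z^*$ is obtained by solving $z_j+2\sigma(N(z_j-c_j(z_{>j})))=0$ for $j=n,\dots,1$. Indeed, induction on $j$ then gives $w_j(z^*)=1$ and $G_j(z^*)=0$. This zero satisfies $|z_j^*-c_j(z^*_{>j})|\le1/N$, and hence $\|z^*\|\le3/2$. By Proposition 3.3, the function $F$ from (4) satisfies
$$F\in\mathcal P^s\bigl(n,2^{3360n^4m}\bigr),\qquad|\pi(x^*)-c_n|\le2/N . \tag{7}$$

We say that $z$ *hits level $j$* if $|z_j-c_j(z_{>j})|\le1/N$.

**Lemma 5.1.** *Suppose that $z$ does not hit level $j$. Then, near $z$, the map $G$ is determined by $c_1,\dots,c_{j-1}$ and the sign of $z_j-c_j(z_{>j})$.*

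**Proof.** Near $z$, the factor $\sigma$ in the $j$th equation of (6) is constant and equal to this sign. It remains to show that $w_l=0$ near $z$ for all $l>j$.

Suppose that $w_l\ne0$ at a nearby point. By (3), we have $|G_i|<t_j$ at this point for all $i\le j$. Hence $w_j=1$ and $|G_j|<1/4$. But if $w_j=1$ and level $j$ is not hit, then (6) and $|c_j|\le1$ give $|G_j|>1$. This is a contradiction. □

Consider a deterministic algorithm with at most $T\le m^n$ evaluations. By (4), each evaluation of $F$ and $F'$ can be simulated by an evaluation of $G$ and $G'$. We call the corresponding point $z$ a *query*.

The following partition is used only in the analysis. Fix a shift $s\in[0,1]^n$. For $0\le j\le n$, a *$j$-cell* is a set
$$\bigl\{z\in\mathbb R^n:\ k_i\le(z_i-s_i)/(Nh_j)<k_i+1\ \text{ for all }i>j\bigr\}$$
with integers $k_i$. Every $(j-1)$-cell lies in one $j$-cell, and the only $n$-cell is $\mathbb R^n$.

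A query $z$ is *bad* if, for some $1\le j<i\le n$, the distance from $z_i-s_i$ to $Nh_j\mathbb Z$ is at most $2h_j$. If $s$ is uniformly distributed, a fixed point is bad with probability at most $2n^2/N$. The algorithm does not depend on $s$. By (5), we can therefore fix $s$ so that a bad query occurs with probability at most $1/8$.

We modify the algorithm so that it stops, without output, instead of making a bad query. Near each remaining query, $c_j$ involves only variables $\xi_{j,k}$ located in the $j$-cell of that query.

Call a $j$-cell *solved* if it contains a query that hits all levels $1,\dots,j$. Let $X_j$ be the number of solved $j$-cells at the end of the run. Then $X_0\le T$.

Call a $(j-1)$-cell *critical* if it contains a point that hits level $j$. The function $z_j-c_j(z_{>j})$ varies by at most $5n/N$ on a $(j-1)$-cell, because $Nh_{j-1}=h_j/N$. By the density bound, a fixed $(j-1)$-cell is critical with probability at most $2^{n-1}\cdot12n/N=p$. On a noncritical cell, $z_j-c_j(z_{>j})$ has a constant sign.

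**Lemma 5.2.** *We have $\mathbb EX_j\le\frac1m\,\mathbb EX_{j-1}$ for $1\le j\le n-1$.*

**Proof.** Fix a $j$-cell $C$. Let $\Xi$ be the collection of variables $\xi_{j,k}$ located in $C$, and condition on all other random variables. Let $D_1,\dots,D_Y$ be the solved $(j-1)$-cells in $C$, in the order in which they become solved.

Whether a query hits the levels $1,\dots,j-1$ does not depend on $\Xi$. There are three kinds of queries.

- A query outside $C$ has an answer that does not depend on $\Xi$.
- A query in $C$ that fails to hit some level below $j$ also has an answer that does not depend on $\Xi$, by Lemma 5.1.
- Any other query lies in some $D_l$. If $D_l$ is not critical, then by Lemma 5.1 the answer depends on $\Xi$ only through the sign on $D_l$.

Suppose that $D_1,\dots,D_{l-1}$ are not critical. Then their signs determine the run up to the query that solves $D_l$, or up to the end if there is no such query. In particular, the event $Y\ge1$ does not depend on $\Xi$.

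It follows that, for every $q\ge1$, there is a list of fewer than $2^q$ cells, not depending on $\Xi$, that contains the first critical cell among $D_1,\dots,D_{\min\{q,Y\}}$ whenever there is one. The list can be taken empty if $Y=0$.

Each cell in the list is critical with probability at most $p$. This bound also holds under our conditioning, since the values of $c_j$ are independent of the other levels and, at a query, involve only $\Xi$. More precisely, each listed cell comes with the query that solves it, which likewise does not depend on $\Xi$, and we apply the density bound at that query. Thus, conditionally,
$$\mathbb P\bigl(D_l\text{ is critical for some }l\le\min\{q,Y\}\bigr)\le2^qp\;\mathbb 1_{\{Y\ge1\}} . \tag{8}$$

If $C$ is solved, then some $D_l$ is critical. Take $q=2m$ and use Markov's inequality and (5):
$$\mathbb P(C\text{ is solved})\le2^{2m}p\;\mathbb 1_{\{Y\ge1\}}+\mathbb P(Y\ge2m)\le\frac1m\,\mathbb EY .$$
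Now remove the conditioning and sum over $C$. □

We can now prove the main estimate.

**Theorem 5.3.** *Let $m\ge1$ be an integer, $\log\kappa\ge3360\,n^4m$ and $0<\epsilon\le1/100$. Then*
$$Q(n,\kappa,\epsilon)\ge\tfrac14\,m^{n-1}q,\qquad\text{where }q=\min\Bigl\{m,\Bigl\lfloor\log\frac1{48\epsilon}\Bigr\rfloor\Bigr\}\ge1 .$$

**Proof.** Let an algorithm with at most $T$ evaluations be given. We may assume $T\le m^n$. By fixing its random choices, we obtain a deterministic algorithm that succeeds with probability at least $1/2$ on the random function $F$ from (7). After the modification above, it succeeds with probability at least $3/8$.

Put $\epsilon'=2^{-q}/48$. Then $\epsilon\le\epsilon'$ and $2/N\le p\le\epsilon'$. By (7), a successful output $\hat x$ satisfies $|\pi(\hat x)-c_n|\le5\epsilon'$.

We repeat the argument of Lemma 5.2 with $j=n$, $C=\mathbb R^n$, $\Xi=\{c_n\}$ and $Y=X_{n-1}$. One of three cases occurs.

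*Case 1:* $Y\ge q$. By Lemma 5.2, this has probability at most $\mathbb EX_{n-1}/q\le T/(m^{n-1}q)$.

*Case 2:* $Y<q$ and some $D_l$ is critical. By (8), this has probability at most $2^qp$.

*Case 3:* $Y<q$ and no $D_l$ is critical. Then the output is determined by fewer than $q$ signs. So it belongs to a list of fewer than $2^q$ points that does not depend on $c_n$. Each of these points is successful with probability at most $5\epsilon'$.

Adding the three bounds gives
$$\frac38\le\frac{T}{m^{n-1}q}+2^q\cdot6\epsilon'=\frac{T}{m^{n-1}q}+\frac18 ,$$
which is the claim. □

**Proof of Theorem 1.1.** The upper bound is Theorem 4.2. Part (b) is Theorem 5.3 with $m=2$.

For the lower bound in (a), take $m=\lfloor\log\kappa/(3360n^4)\rfloor\ge\log\kappa/(6720n^4)$. For $\epsilon\le1/100$ we have $\lfloor\log(1/(48\epsilon))\rfloor\ge\frac18\log(1/\epsilon)$. Since also $\log(1/\epsilon)\le\log\kappa$, this gives $q\ge\log(1/\epsilon)/(6720n^4)$. Finally, $4\,(6720n^4)^n\le(11n)^{4n}$. The positivity of all minors is part of Proposition 3.3. □

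## 6 Explicitly Given Functions

An algorithm might do better if it could inspect a program for $F$. In this section we determine the complexity of that problem.

A *polynomial family* assigns to each admissible input string an integer $n$ in unary, integers $\kappa$ and $1/\epsilon$ in binary, and a function $F\in\mathcal P^s(n,\kappa)$. The three integers must be computable in polynomial time. For rational $x$, the values $F(x)$ and $F'(x)$ must be computable to accuracy $2^{-\ell}$ in time polynomial in $\ell$ and the lengths of $x$ and the input. The task is to find a point within distance $\epsilon$ of $x^*$.

An instance of *Sink-of-Verifiable-Line* (SVL) [1, 3] consists of a starting vertex $v_0\in\{1,\dots,2^b\}$, a number $T$ in binary, and two Boolean circuits $S$ and $W$. The circuit $S$ defines the sequence $v_{k+1}=S(v_k)$. It is promised that, for $k\le T$, the circuit $W$ accepts $(v,k)$ if and only if $v=v_k$. The task is to find $v_T$. Bitansky, Paneth and Rosen [3] show that SVL has no polynomial algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist.

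**Theorem 6.1.** *The following two statements hold:*

*(a) There is a polynomial family to which SVL reduces in deterministic polynomial time.*

*(b) Every polynomial family reduces to SVL in randomized polynomial time.*

Part (a) is a smooth version of Bennett's pebbling strategy [2], which is used for discrete problems in [3, 11].

**Proof.** (a) Choose $n\ge2$ with $2^{n-1}\ge T$. By attaching a counter to the vertices, we may assume that verification works for all $k<2^n$ and that the task is to find $v_{2^{n-1}}$.

For $z\in\mathbb R^n$, define the following quantities in the order $j=n,\dots,1$:
$$k_j=\sum_{l>j}\beta_l2^{l-1},\qquad c_j=v_{k_j+2^{j-1}},\qquad\beta_j=\begin{cases}1&\text{if }|z_j-c_j|<\frac12,\\0&\text{otherwise,}\end{cases}$$
$$d_j=\max\Bigl\{0,\ \tfrac12-2\bigl|\,|z_j-c_j|-\tfrac12\bigr|\Bigr\}.$$
Thus $c_j$ depends only on $z_{>j}$, and $d_j=0$ unless $\frac14<|z_j-c_j|<\frac34$. Put
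$$G_j(z)=z_j-w_jc_j,\qquad w_j=\prod_{i<j}\theta_j(G_i(z))\prod_{l>j}\theta_j(d_l). \tag{9}$$

We first show that the corresponding functions $g_j$ are $C^2$. Suppose that $|z_l-c_l|=\frac12$ for some $l>j$, and take the largest such $l$. Then $c_l$ is locally constant and $\theta_j(d_l)=0$ nearby, so $g_j=z_j$ nearby. If there is no such $l$, then $c_j,\dots,c_n$ are locally constant. In this case each factor $\theta_j(d_l)$ is $C^2$, because $\theta_j$ is constant near $0$ and near $\frac12$.

Moreover, $\partial_jg_j=1$, and the first and second partial derivatives of $g_j$ are bounded by $1536\,n^22^b$. Hence $z\mapsto2^{-b}G(2^bz)$ is a recursive system of size $\Lambda=n^n2^{2b+11}$.

The point with $z_j=c_j$ for all $j$ is a zero of $G$, and its last component is $v_{2^{n-1}}$. Apply Proposition 3.3 to the scaled system, and put $\epsilon=2^{-b-4}$. If $\|\hat x-x^*\|\le\epsilon$, then $v_{2^{n-1}}$ is the integer nearest to $2^b\pi(\hat x)$.

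It remains to evaluate $G$ and $G'$ in polynomial time. For $j=n,\dots,1$, apply $W$ with index $k_j+2^{j-1}$ to the two integers adjacent to $z_j$. This finds $c_j$ whenever $|z_j-c_j|<1$, and so it determines $\beta_j$ and $d_j$ in all cases. Also $c_1=S(v_{k_1})$ is known. Indeed, $v_{k_1}$ is either $v_0$ or the value $c_l$ for the least $l>1$ with $\beta_l=1$.

Now let $j\ge2$ and $|z_j-c_j|\ge1$, so that $\beta_j=d_j=0$. We claim that
$$w_j>0\quad\Longrightarrow\quad c_j=S(c_1). \tag{10}$$
If $w_j>0$, then $|G_i|<t_{j-1}$ for $i<j$, and $d_l<t_{j-1}$ for $l>j$. By (3), this gives $w_{j-1}=1$. Hence $|z_{j-1}-c_{j-1}|=|G_{j-1}|<\frac14$, so $\beta_{j-1}=1$ and $d_{j-1}=0$. Repeating the argument yields $\beta_{j-1}=\dots=\beta_1=1$. Therefore $k_1+1=k_j+2^{j-1}-1$, which proves (10).

If $w_j=0$, then also $\nabla w_j=0$, because $w_j\ge0$. So every unknown $c_j$ may be replaced by $S(c_1)$ in (9) and in its derivative. The resulting formulas involve polynomially many operations, with Lipschitz constants of polynomial bit length. They can therefore be evaluated to any accuracy in polynomial time.

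(b) We use the smoothed Fischer–Burmeister operator from [16], with components
$$\Phi_{\mu,i}(x)=\sqrt{x_i^2+F_i(x)^2+2\mu}-x_i-F_i(x),\qquad\mu=\frac{\epsilon^2}{32\kappa^2}.$$
Its Jacobian is $-(D_a+D_bF'(x))$, where $D_a$ and $D_b$ are positive diagonal matrices whose entries satisfy $a_i+b_i\ge2-\sqrt2>\frac12$.

By (1), for each $u\ne0$ there is an index $i$ with $u_i(F'(x)u)_i\ge\|u\|^2$. Both factors have the same sign, and both have modulus at least $\|u\|/\kappa$. Hence $\|\Phi_\mu'(x)^{-1}\|\le2\kappa$ for all $x$. By Hadamard's global inverse function theorem, $\Phi_\mu$ is a diffeomorphism with a $2\kappa$-Lipschitz inverse.

The Lipschitz constant of $\Phi_\mu'$ is polynomial in $\kappa/\epsilon$. So there is a number $h\le\epsilon/2$, with $1/h$ polynomial in $\kappa/\epsilon$, such that Newton's method for any equation $\Phi_\mu(x)=y$ converges quadratically from every point within distance $2h$ of its solution.

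We have $\|\Phi_\mu(x^*)\|\le\sqrt{2\mu}$, and hence $\|\Phi_\mu(0)\|\le5\kappa$. Put $T=\lceil10\kappa^2/h\rceil$ and
$$x^k=\Phi_\mu^{-1}\bigl((1-k/T)\,\Phi_\mu(0)\bigr),\qquad k=0,\dots,T.$$
Then $x^0=0$, $\|x^{k+1}-x^k\|\le h$ and $\|x^T-x^*\|\le2\kappa\sqrt{2\mu}=\epsilon/2$.

Choose a random shift $s\in[0,h]^n$ with polynomially many bits, and obtain $y^k$ by rounding $x^k$ down to the grid $s+h\mathbb Z^n$. With probability at least $4/5$, no $x^k$ is within distance $\delta=h/(20n(T+1))$ of a grid hyperplane. In that event, any approximation of $x^k$ with error less than $\delta$ determines $y^k$.

The vertices of the line are the pairs $(k,y^k)$. The successor circuit runs Newton's method for $x^{k+1}$ from $y^k$ and rounds the result. The verification circuit runs Newton's method for $x^k$ from the proposed grid point. It accepts if the final residual certifies an error less than $\delta$ and rounding returns the proposed point. It rejects if the computation breaks down. Both circuits need only polynomially many steps and digits. Since $\|y^T-x^*\|\le\epsilon$, the last vertex solves the problem. □

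**Remark 6.2.** *The number $T$ in the proof of (b) is polynomial in $\kappa/\epsilon$. Following the points $x^k$ by Newton's method therefore solves every problem in $\mathcal P^s(n,\kappa)$ with polynomially many evaluations in $\kappa/\epsilon$. Theorem 1.1 shows that this dependence cannot be improved to a polynomial in $n$ and $\log(\kappa/\epsilon)$.*

## 7 Final Remarks

The uniform P-property guarantees nonsingular Newton systems and a path to the solution without turning points. By Theorem 6.1, solving smooth problems of this kind is, up to polynomial reductions, exactly as hard as following an arbitrary path whose points can be verified. In particular, the Jacobian smoothing method of Kanzow and Pieper converges globally and quadratically on the problems of Theorem 1.1 (b), yet it needs exponentially many evaluations on some of them. So does every other method based on $F$ and $F'$.

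Our hard problems have solutions in the interior of the unit cube. The lower bounds therefore also apply to box constrained problems and to the equation $F(x)=0$ with a uniform P-function.

Three questions are left open. The first is the exact dependence on $n$ in Theorem 1.1 (a). The second is whether a number of evaluations polynomial in $n$, $\kappa$ and $\log(1/\epsilon)$ suffices on $\mathcal P(n,\kappa)$, where $F'$ need not be Lipschitz. The third is the linear case. Our results do not decide it, but they show that a polynomial method for P-matrix problems cannot extend to smooth uniform P-functions through evaluations alone.
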